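\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Upper tail probabilities of Gaussian norms and the smoothness of Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a dimension-free bound for the upper tail of a centered Gaussian vector in a separable Banach space $E$, in terms of its small ball probabilities and the modulus of smoothness of $E$. If $E$ is $p$-smooth with $1\le p<2$ and the small ball exponent is $\alpha$, the logarithm of the tail exceeds its quadratic leading term by at most a multiple of $r^{\alpha(2-p)/(\alpha+p)}$. The case $p=1$ is a theorem of Gao and Yang. If $E$ is $2$-smooth, the tail is at most $e$ times a chi tail. These results have converses in the space $L^2(E)$. For every $E$ of dimension at least two and every $\alpha>0$, we find the order of the largest possible correction in $L^2(E)$. We also show that Gaussian upper tails in $L^2(E)$ characterize the $p$-smoothness of $E$ and determine its $2$-smoothness constant exactly. The main tool is an error bound in the Laplace method for convex Lipschitz functionals, which needs no information about the maximizers.
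\end{abstract}

\noindent\textit{Keywords and phrases}: Gaussian measure, upper tail probability, small ball probability, modulus of smoothness, Laplace method

\noindent\textit{AMS 2020 subject classifications}: 60G15, 60F10, 60B11, 46B09

\section{Introduction}

Let $(E,\|\cdot\|)$ be a real separable Banach space of dimension at least two. Let $X\ne0$ be a centered Gaussian vector in $E$, and put $\sigma^2=\sup_{\|g\|_*\le1}\E g(X)^2$. We describe the two tails of $\|X\|$ by the functions $\varphi=\varphi_X$ and $\Delta=\Delta_X$ defined through
\begin{equation}\label{def}
\PP\{\|X\|\le\sigma\varepsilon\}=e^{-\varphi(\varepsilon)},\qquad
\PP\{\|X\|>\sigma r\}=\exp\Big\{-\frac{r^2}{2}+\Delta(r)\Big\}.
\end{equation}
Comparison with one normal variable gives $\Delta(r)\ge-\log(2+2r)$. The question is how large $\Delta(r)$ can be.

Borell's inequality \cite{Borell} gives $\Delta(r)=O(r)$ as $r\to\infty$, and Talagrand \cite{Tal84} improved this to $o(r)$. In their work on integrated Brownian motions, Gao and Yang \cite{GY} found that small ball probabilities give a rate: if $\varphi(\varepsilon)=O(\varepsilon^{-\alpha}|\log\varepsilon|^\beta)$ as $\varepsilon\to0$, with $\alpha>0$ and $\beta\in\R$, then
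\begin{equation}\label{GY}
\Delta(r)=O\big(r^{\frac{\alpha}{\alpha+1}}(\log r)^{\frac{\beta}{\alpha+1}}\big).
\end{equation}
They used the connection with metric entropy due to Kuelbs and Li \cite{KL}. One can also obtain (\ref{GY}) by applying Fathi's symmetrized transport inequality \cite{Fathi} to the two events in (\ref{def}), which gives $\Delta(r)\le\varphi(\varepsilon)+r\varepsilon$. Related results connect small balls with enlarged balls \cite{Tal93} and with the Wills functional \cite{Mourtada}.

These estimates take the same form for all norms, and they can be far from the truth. In a Hilbert space, Zolotarev's theorem \cite{Zol} gives $\Delta(r)=O(\log r)$ whatever $\varphi$ is. On the other hand, powers of $r$ do occur for vectors with independent coordinates in $\ell^p$, $p<2$; see \cite{DMW,Lif,Linde} for the tails of such vectors. It is natural to ask which property of the norm decides how small balls affect upper tails. We show that it is the modulus of smoothness
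$$\rho(t)=\rho_E(t)=\sup\Big\{\frac{\|x+ty\|+\|x-ty\|}{2}-1:\ \|x\|=\|y\|=1\Big\},\qquad t\ge0.$$
This function is convex and increasing, and it satisfies (see Section 1.e in \cite{LT})
\begin{equation}\label{rho}
\sqrt{1+t^2}-1\le\rho(t)\le t.
\end{equation}
Our main result is the following inequality.

\begin{theorem}\label{th:main}
For $s>0$ put
$$\kappa(s)=-\log\E\exp\Big\{-s^2\rho\Big(\frac{\|X\|}{\sigma s}\Big)\Big\}.$$
Then for every $r>0$,
\begin{equation}\label{main}
\PP\{\|X\|>\sigma r\}\le\exp\Big\{-\frac{r^2}{2}+50\int_0^r\kappa(s)\,\frac{ds}{s}\Big\}.
\end{equation}
\end{theorem}

The function $\kappa$ is controlled by small ball probabilities. Restricting the expectation to a ball, or using Jensen's inequality, we get
\begin{equation}\label{kappa}
\kappa(s)\le\inf_{\varepsilon>0}\big\{\varphi(\varepsilon)+s^2\rho(\varepsilon/s)\big\},\qquad
\kappa(s)\le s^2\,\E\rho\Big(\frac{\|X\|}{\sigma s}\Big)\le\frac{s\,\E\|X\|}{\sigma}.
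\end{equation}
In particular, the interval $(0,1]$ contributes at most $\E\|X\|/\sigma$ to the integral in (\ref{main}).

For $1\le p\le2$, the space $E$ is called \emph{$p$-smooth} if $\rho(t)\le Kt^p$ for some $K$ and all $t>0$. This is a property of the given norm; no renorming is allowed. Every space is $1$-smooth. For $1\le q<\infty$, the space $L^q$ and the Schatten class $S^q$ are $\min\{q,2\}$-smooth \cite{BCL}. Each of the results of Borell, Talagrand and Gao--Yang now extends to $p$-smooth spaces.

\begin{corollary}\label{cor}
Suppose that $\rho(t)\le Kt^p$ for all $t>0$, where $1\le p<2$.

(I). For every $t>0$,
$$\PP\Big\{\|X\|^p>\frac{100K}{2-p}\,\E\|X\|^p+\sigma^pt^p\Big\}\le e^{-t^2/2}.$$

(II). $\Delta(r)=o(r^{2-p})$ as $r\to\infty$.

(III). If $\varphi(\varepsilon)=O(\varepsilon^{-\alpha}|\log\varepsilon|^\beta)$ as $\varepsilon\to0$, with $\alpha>0$ and $\beta\in\R$, then
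$$\Delta(r)=O\big(r^{\frac{\alpha(2-p)}{\alpha+p}}(\log r)^{\frac{\beta p}{\alpha+p}}\big).$$
\end{corollary}

\begin{proof}[Proof of Corollary \ref{cor}]
We may take $\sigma=1$. Put $M=100K\,\E\|X\|^p/(2-p)$. By (\ref{main}) and the second bound in (\ref{kappa}), $\Delta(r)\le Mr^{2-p}/2$. If $r^p=M+t^p$, then $r^2-Mr^{2-p}=r^{2-p}t^p\ge t^2$, and (I) follows.

The first bound in (\ref{kappa}) gives $\kappa(s)\le\varphi(\varepsilon)+K\varepsilon^ps^{2-p}$. Since $E$ is separable, $\varphi(\varepsilon)$ is finite for every $\varepsilon>0$, which gives (II). For (III), take $\varepsilon^{\alpha+p}=s^{p-2}(\log s)^\beta$ for large $s$ and integrate.
\end{proof}

If $E$ is $2$-smooth, then $\kappa$ is bounded, so $\Delta(r)=O(\log r)$ for every centered Gaussian vector, as in a Hilbert space.

For example, the $m$-times integrated Brownian motion in $L^p[0,1]$ has $\alpha=2/(2m+1)$ and $\beta=0$; see \cite{CL}. The bound $r^{2/(2m+3)}$ obtained for it in \cite{GY} becomes $r^{2(2-p)/(2+p(2m+1))}$ for $1\le p<2$, and $\log r$ for $2\le p<\infty$.

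For a particular process these are only upper bounds. As a statement about all Gaussian vectors, however, Theorem \ref{th:main} has the right order for every modulus of smoothness. A converse cannot hold in $E$ itself, because $\Delta(r)=O(\log r)$ for any norm in finite dimension. We therefore pass to the Bochner space $L^2(E)=L^2([0,1];E)$. By a theorem of Figiel and Pisier (Theorem 1.e.9 in \cite{LT}), this does not change the order of the modulus:
\begin{equation}\label{FP}
\rho_E(t)\le\rho_{L^2(E)}(t)\le C_E\,\rho_E(t).
\end{equation}
For $\alpha,A>0$, let $\mathcal G(\alpha,A)$ be the class of centered Gaussian vectors $X\neq0$ in $L^2(E)$ with $\varphi_X(\varepsilon)\le A\varepsilon^{-\alpha}$ for $0<\varepsilon\le1$. Put
$$k(s)=\inf_{0<\varepsilon\le1}\big\{\varepsilon^{-\alpha}+s^2\rho_E(\varepsilon/s)\big\},\qquad I(r)=\int_1^rk(s)\,\frac{ds}{s}.$$

\begin{theorem}\label{th:sharp}
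Let $\alpha>0$. For $1\le p<2$ write $\theta=\alpha(2-p)/(\alpha+p)$.

(I). There is $A_0=A_0(\alpha)$ such that for all $A\ge A_0$ and $r\ge32$,
$$c\,I(r)\le\sup_{X\in\mathcal G(\alpha,A)}\Delta_X(r)\le C\,I(r).$$
Here $c>0$ is absolute, and $C$ depends only on $A$ and $C_E$.

(II). For $1<p<2$, the space $E$ is $p$-smooth if and only if $\Delta_X(r)=O(r^\theta)$ for every centered Gaussian vector $X\ne0$ in $L^2(E)$ with $\varphi_X(\varepsilon)=O(\varepsilon^{-\alpha})$. It is $2$-smooth if and only if $\Delta_X(r)=O(\log r)$ for every centered Gaussian vector $X\ne0$ in $L^2(E)$.

(III). For $1\le p<2$, there is a centered Gaussian vector in $\ell^p$ itself such that $\varphi(\varepsilon)=O(\varepsilon^{-\alpha})$ and $\Delta(r)\asymp r^\theta$ as $r\to\infty$.
\end{theorem}

In (I), the vector giving the lower bound may depend on $r$. The example in (III) has independent coordinates, and is of the kind studied in \cite{DMW,Lif,Linde}.

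For $2$-smooth spaces we can also identify the constant. Such a space satisfies, for some $D>0$,
\begin{equation}\label{2D}
\|x+y\|^2+\|x-y\|^2\le2\|x\|^2+2D^2\|y\|^2,\qquad x,y\in E.
\end{equation}
For $L^q$ and $S^q$ with $2\le q<\infty$ one can take $D^2=q-1$; see \cite{BCL}. Below, $\chi_d^2$ is a chi-square variable with a real number $d$ of degrees of freedom.

\begin{theorem}\label{th:chi}
If (\ref{2D}) holds, then every centered Gaussian vector $X\ne0$ in $E$ or in $L^2(E)$ satisfies
\begin{equation}\label{chi}
\PP\{\|X\|>\sigma r\}\le e\cdot\PP\{\chi_d>r\}\quad\text{for all }r>0,\qquad d=\max\Big\{2,\frac{D^2\,\E\|X\|^2}{\sigma^2}\Big\}.
\end{equation}
If (\ref{2D}) fails for a given $D>0$, there is a centered Gaussian vector in $L^2(E)$ for which the ratio of the left side of (\ref{chi}) to the right side tends to infinity as $r\to\infty$.
\end{theorem}

The inequality (\ref{chi}) is proved with Hajek's comparison method for diffusions \cite{Hajek}, followed by a passage from moments to tails as in Pinelis \cite{Pinelis}. The converses in Theorems \ref{th:sharp} and \ref{th:chi} come from a breaking of rotational symmetry. A lack of smoothness moves the direction of maximal variance off an axis of symmetry, and then a whole sphere of directions contributes to the tail.

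Theorem \ref{th:main} is deduced from our last result, which concerns general convex functionals. Let $(H,|\cdot|_H)$ be the Cameron--Martin space of $X$.

\begin{theorem}\label{th:laplace}
Let $f:E\to\R$ be convex and Lipschitz, and put
$$\omega(y)=\sup_{x\in E}\{f(x+y)+f(x-y)-2f(x)\}.$$
Then
$$0\le\log\E e^{f(X)}-\sup_{h\in H}\Big\{f(h)-\frac{|h|_H^2}{2}\Big\}
\le13\int_0^1\Big(-\log\E\exp\Big\{-\frac{s^2}{5}\,\omega\Big(\frac Xs\Big)\Big\}\Big)\frac{ds}{s}.$$
\end{theorem}

Nothing is assumed about the number or the nondegeneracy of the maximizers. Eldan \cite{Eldan} and Augeri \cite{Augeri} bound errors of this mean-field type through the width of the set of gradients of $f$. Here only second differences enter, and only through their lower tail. In finite dimension the same error is a vanishing viscosity error. Its optimal order, with a constant depending on the dimension, was found by Chaintron and Daudin \cite{CD}, who also estimate an averaged Laplacian.

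Our proof uses no metric entropy. It differentiates in the size of the noise, and bounds the derivative by means of a stationary Langevin diffusion. The increment of the diffusion is handled by the forward--backward decomposition of Lyons and Zheng \cite{LZ}, whose discrete form was used in smooth Banach spaces in \cite{NPSS}.

\section{Proofs}

Throughout, $|\cdot|$ is the Euclidean norm, and $\xi=(\xi_i)$ is a finite or infinite sequence of independent $N(0,1)$ variables. We use the standard expansion $X=\sum_i\xi_ih_i$ in an orthonormal basis $(h_i)$ of $H$. Its partial sums $X^{[n]}$ converge almost surely, and $\E\|X^{[n]}\|^q\le\E\|X\|^q$ for $q\ge1$. The embedding of $H$ into $E$ is compact and has norm $\sigma$. The proof of Theorem \ref{th:laplace}, in Section \ref{sec:laplace}, does not depend on the other proofs.

\subsection{Proof of Theorem \ref{th:main}}

Take $\sigma=1$. Define
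$$\psi(u)=\begin{cases}0,&0\le u\le1/4,\\ (u-1/4)^2,&1/4\le u\le3/4,\\ u-1/2,&u\ge3/4.\end{cases}$$
This function is convex, $0\le\psi'\le1$, the derivative $\psi'$ is $2$-Lipschitz, and $\psi(u)\le u^2/2$. We claim that
\begin{equation}\label{second}
\psi(\|x+y\|)+\psi(\|x-y\|)-2\psi(\|x\|)\le\tfrac76\,\rho(4\|y\|).
\end{equation}
Put $u=\|x\|$ and $t=\|y\|$. The left side is at most $2t$. By Taylor's formula it is also at most
$$\psi'(u)\big(\|x+y\|+\|x-y\|-2u\big)+2t^2.$$
The first term vanishes for $u\le1/4$. For $u>1/4$ it is at most $2u\rho(t/u)\le\rho(4t)/2$, because $\rho(\tau)/\tau$ is nondecreasing. Finally, (\ref{rho}) gives $\rho(4t)\ge3\min\{t^2,t\}$. This proves (\ref{second}).

Apply Theorem \ref{th:laplace} to $f(x)=r^2\psi(\|x\|/r)$. For $h\in H$ we have $f(h)\le\|h\|^2/2\le|h|_H^2/2$, so the supremum in that theorem is zero. With $\lambda=rs/4$, inequality (\ref{second}) gives
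$$\frac{s^2}{5}\,\omega(X/s)\le\frac{56}{15}\,\lambda^2\rho(\|X\|/\lambda).$$
For $Y\ge0$ and $c\ge1$, Jensen's inequality gives $\E e^{-cY}\ge(\E e^{-Y})^c$. Therefore
$$\log\E e^{f(X)}\le13\cdot\frac{56}{15}\int_0^{r/4}\kappa(\lambda)\,\frac{d\lambda}{\lambda}\le50\int_0^r\kappa(\lambda)\,\frac{d\lambda}{\lambda}.$$
Since $f(x)\ge r^2/2$ when $\|x\|>r$, Markov's inequality gives (\ref{main}).

\subsection{Proof of Theorem \ref{th:sharp}}

Let $X\in\mathcal G(\alpha,A)$ with $\sigma=1$. Gaussian concentration and $\varphi(1)\le A$ give $\E\|X\|\le1+\sqrt{2A}$. Hence, by (\ref{main}), (\ref{kappa}) and (\ref{FP}),
$$\Delta_X(r)\le50\big(1+\sqrt{2A}+\max\{A,C_E\}\,I(r)\big).$$
Since $I(r)\ge\log r$, this is the upper bound in (I). The ``only if'' statements in (II) and the upper bound in (III) follow from (\ref{FP}), Corollary \ref{cor} and the remark after its proof. The lower bounds need two lemmas, of which the first is standard.

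\begin{lemma}\label{lem:small}
Let $1\le p\le2$ and $S_p=(\sum_{i\ge1}i^{-1-p/\alpha}|\xi_i|^p)^{1/p}$. Then $-\log\PP\{S_p\le\varepsilon\}\le C(\alpha,p)\,\varepsilon^{-\alpha}$ for $0<\varepsilon\le1$.
\end{lemma}

\begin{proof}
We have $-\log\E e^{-u|\xi_1|^p}\le C\log(1+u)$ for $u\ge0$. Summing over $i$ and comparing with an integral gives $-\log\E e^{-uS_p^p}\le C'u^{\alpha/(\alpha+p)}$. Thus
$$\PP\{S_p\le\varepsilon\}\ge\exp\{-C'u^{\alpha/(\alpha+p)}\}-\exp\{-u\varepsilon^p\}.$$
Take $u=B\varepsilon^{-\alpha-p}$ with a large constant $B$.
\end{proof}

\begin{lemma}\label{lem:sym}
Split the coordinates of $\ell^2$ into finite blocks, and write $x=(x^{(j)})_j$. Let $T$ be a bounded operator from $\ell^2$ to a Banach space such that $X=\sum_i\xi_iTe_i$ converges almost surely, so that $T$ is compact and $\|T\|=\sigma$. Suppose that $\|Tx\|$ depends only on the numbers $|x^{(j)}|$. Let $x_*$ be a unit vector with $\|Tx_*\|=\sigma$, and put $R_j=|x_*^{(j)}|$. Then
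$$\|X\|\ge\sigma\sum_jR_j|\xi^{(j)}|\ \text{ a.s.},\qquad
\PP\{\|X\|>\sigma r\}\ge\prod_j\PP\{|\xi^{(j)}|>rR_j\}.$$
\end{lemma}

\begin{proof}
Choose a functional $g$ of norm one with $g(Tx_*)=\sigma$. Then $|T^*g|\le\sigma$ and $\ip{T^*g}{x_*}=\sigma$, so $T^*g=\sigma x_*$. Hence $\|Tx\|\ge\sigma\ip{x}{x_*}$ for all $x$. Applying a suitable orthogonal map to each block of $x$, we get $\|Tx\|\ge\sigma\sum_jR_j|x^{(j)}|$. Use this for finitely many blocks of $\xi$ and pass to the limit. The second assertion follows from the first, since $\sum_jR_j^2=1$.
\end{proof}

We shall combine this lemma with the bounds
\begin{equation}\label{tails}
\PP\{|\xi_1|>u\}\ge\frac{e^{-u^2/2}}{2+2u},\qquad
\PP\{\chi_n>u\}\ge e^{-u^2/2}\max\Big\{1,\frac{u}{\sqrt n}\Big\}^{n/2},
\end{equation}
where $u\ge0$ and $n$ is a multiple of $4$. The second bound comes from the terms $l=0$ and $l=n/4$ in $\PP\{\chi_n>u\}=e^{-u^2/2}\sum_{l<n/2}(u^2/2)^l/l!$.

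In the rest of this subsection $\rho=\rho_E$. For integers $j\ge6$ put
$$n_j=2^j,\qquad\varepsilon_j=n_j^{-1/\alpha},\qquad s_j=\inf\{s>0:\ s^2\rho(\varepsilon_j/s)\ge n_j\},$$
with $\inf\emptyset=\infty$. The sequence $s_j$ is nondecreasing, and $s_j\ge n_j$ by (\ref{rho}). When $s_j$ is finite, the infimum is attained.

\begin{proposition}\label{prop}
There is $A_0=A_0(\alpha)$ with the following property. Let $J$ be a nonempty set of indices $j\ge6$ with $s_j<\infty$, and let $a_j>0$ satisfy $\sum_{j\in J}a_j^2=1$. Then some $X\in\mathcal G(\alpha,A_0)$ satisfies, for all $r>0$,
\begin{equation}\label{lower}
\Delta_X(r)\ge\frac12\sum_{j\in J}n_j\log_+\frac{a_jr}{8s_j}-\log(2+2r).
\end{equation}
\end{proposition}

\begin{proof}
Let $\eta,\eta_1,\eta_2,\ldots$ be independent $N(0,1)$ variables on the probability space $[0,1]$. We regard them as fixed elements of $L^2[0,1]$, and write $\E_\eta$ for integration over $[0,1]$.

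For $j\in J$ put $t_j=\varepsilon_j/s_j$. Choose unit vectors $v_j,w_j\in E$ such that the even convex function $\delta_j(t)=(\|v_j+tw_j\|+\|v_j-tw_j\|)/2-1$ satisfies $\delta_j(t_j)\ge\rho(t_j)/2$. The function
$$g_j(t)=\E_\eta\|v_j+t\eta w_j\|^2-1$$
is also even and convex, and $g_j(0)=0$. From $u^2-1\ge2(u-1)$, Jensen's inequality and $\E_\eta|\eta|\ge1/2$, we obtain
\begin{equation}\label{gain}
g_j(2t_j)\ge2\,\E_\eta\delta_j(2t_j|\eta|)\ge2\delta_j(t_j)\ge\rho(t_j)\ge n_j/s_j^2.
\end{equation}

Identify $L^2(E)$ isometrically with the $\ell^2$-sum of copies of itself indexed by $J$. Consider square summable vectors $x$ with one scalar block $x_0$ and blocks $x^{(j)}\in\R^{n_j}$, $j\in J$. Put $b_j=4\varepsilon_j/\sqrt{n_j}\le1/2$, and define
$$Tx=\Big(a_jx_0v_j+b_j\sum_{i=1}^{n_j}x^{(j)}_i\eta_i\,w_j\Big)_{j\in J}.$$
By rotation invariance of $(\eta_i)$,
$$\|Tx\|^2=\sum_{j\in J}\E_\eta\big\|a_j|x_0|v_j+b_j|x^{(j)}|\eta w_j\big\|^2.$$
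The triangle inequality gives
\begin{equation}\label{triangle}
\|Tx\|\le|x_0|+\Big(\sum_{j\in J}b_j^2|x^{(j)}|^2\Big)^{1/2}.
\end{equation}
In particular $1\le\|T\|^2\le5/4$. Since $\sum_jb_j^2n_j<\infty$, the series $X=\sum_i\xi_iTe_i$ converges almost surely, and $\sigma=\|T\|$.

Give $x_0$ the number $i=1$, and number the coordinates of block $j$ by $n_j\le i<2n_j$. Since $b_j^2=16n_j^{-1-2/\alpha}$, inequality (\ref{triangle}) shows that $\|X\|\le C(\alpha)S_2$. By Lemma \ref{lem:small} and $\sigma\ge1$, we have $X\in\mathcal G(\alpha,A_0)$ with $A_0$ depending only on $\alpha$.

Let $R_0$ and $R_j$ be as in Lemma \ref{lem:sym}. By (\ref{triangle}), $1\le\sigma\le R_0+1/2$, so $R_0\ge1/2$. The function $\|Tx\|^2-\sigma^2|x|^2$ attains its global maximum, zero, at $x_*$. Varying only block $j$, we see that $z=R_j$ maximizes $G_j(z)-\sigma^2z^2$ over $z\ge0$, where
$$G_j(z)=a_j^2R_0^2\,g_j\Big(\frac{b_jz}{a_jR_0}\Big).$$
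At $z_j=a_jR_0\sqrt{n_j}/(2s_j)$ the argument of $g_j$ is $2t_j$. So (\ref{gain}) gives $G_j(z_j)\ge4z_j^2\ge2\sigma^2z_j^2$, and therefore
$$G_j(R_j)\ge G_j(z_j)-\sigma^2z_j^2\ge G_j(z_j)/2>0.$$
As $G_j$ is convex and $G_j(0)=0$, this forces
$$R_j\ge\frac{z_j}{2}\ge\frac{a_j\sqrt{n_j}}{8s_j}.$$
Lemma \ref{lem:sym} and (\ref{tails}) now give (\ref{lower}).
\end{proof}

\emph{The lower bound in (I).} Let $M(r)$ be the supremum in (I). A standard Gaussian vector in a four-dimensional Euclidean subspace of $L^2(E)$ belongs to $\mathcal G(\alpha,A_0)$, after increasing $A_0$ if necessary. Hence
\begin{equation}\label{four}
M(r)\ge\log(1+r^2/2)\ge\log r.
\end{equation}
If $s<s_j$, the choice $\varepsilon=\varepsilon_j$ gives $k(s)\le2n_j$. Thus $k(s)\le128$ for $s<s_6$, and $k(s)\le4n_j$ for $s_j\le s<s_{j+1}$. For $r\ge1$ it follows that
\begin{equation}\label{I}
I(r)\le128\log r+4\Sigma(r),\qquad\Sigma(r)=\sum_{j:\,s_j\le r}n_j\log\frac{r}{s_j}.
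\end{equation}

Suppose that $J=\{j:s_j\le r\}$ is nonempty, so that $J=\{6,\ldots,l\}$ for some $l$. Apply Proposition \ref{prop} with weights satisfying $a_j^2\ge2^{-(l-j+1)}$. Since $\sum_{j\le l}2^j(l-j+1)\le4\cdot2^l$, we have $\sum_{j\in J}n_j\log(4a_j)\ge0$. Therefore
$$M(32r)\ge\tfrac12\Sigma(r)-\log(2+64r).$$
This also holds when $J$ is empty. Together with (\ref{four}) it gives $\Sigma(r)\le6M(32r)$, and then (\ref{I}) gives $I(r)\le152M(32r)$.

Finally, $k(s)\le2s$ for $s\ge1$, and $k(32s)\le32k(s)$ by convexity of $\rho$. So $I(32r)\le64+32I(r)$, which is at most an absolute multiple of $M(32r)$. This proves (I).

\medskip
\emph{The ``if'' statements in (II).} Suppose that $E$ is not $2$-smooth. Then $\rho(t)/t^2$ is unbounded, so every $s_j$ is finite. Proposition \ref{prop} with $J=\{6,7,\ldots\}$ gives a vector for which $\Delta_X(r)/\log r\to\infty$.

Now let $1<p<2$, and suppose that $E$ is not $p$-smooth. We claim that $n_j/s_j^\theta$ is unbounded. Otherwise there is $c>0$ with $s_j>cn_j^{1/\theta}$ for all $j$, and the definition of $s_j$ gives
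$$\rho\big(c^{-1}n_j^{-1/\alpha-1/\theta}\big)\le c^{-2}n_j^{1-2/\theta}.$$
Since $2/\theta-1=p(1/\alpha+1/\theta)$, we get $\rho(t)=O(t^p)$ along a geometric sequence tending to zero. By monotonicity and (\ref{rho}), the space is then $p$-smooth, a contradiction.

Choose $j_1<j_2<\cdots$ with $n_{j_i}\ge4^is_{j_i}^\theta$. Apply Proposition \ref{prop} to these indices with $a_{j_i}=2^{-i/2}$. At $r_i=8e\,2^{i/2}s_{j_i}$ we obtain $\Delta_X(r_i)\ge n_{j_i}/2-\log(2+2r_i)$. Since $0<\theta<1$, it follows that $\Delta_X(r_i)/r_i^\theta\to\infty$. This proves (II).

\medskip
\emph{The lower bound in (III).} Take $X=(i^{-1/\alpha-1/p}\xi_i)_{i\ge1}$ in $\ell^p$. Then $\|X\|=S_p$, and Lemma \ref{lem:small} gives the small ball estimate. Apply Lemma \ref{lem:sym} with blocks of size one. The equality case of H\"older's inequality shows that $R_i=c\,i^{-1/\theta}$.

Let $n$ be the number of indices with $rR_i\ge1$, so that $n\asymp r^\theta$. The variable $\zeta=\sum_iR_i\xi_i$ is standard normal. It is independent of the Gaussian family $(\xi_i-R_i\zeta)_i$, whose variances are at most one. If $\zeta>r$ and $|\xi_i-R_i\zeta|\le1$ for all $i\le n$, then $\xi_1,\ldots,\xi_n$ are positive and $\|X\|>\sigma r$. By sign symmetry and \v Sid\'ak's inequality \cite{Sidak},
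\begin{align*}
\PP\{\|X\|>\sigma r\}&=2^n\,\PP\{\|X\|>\sigma r,\ \xi_1>0,\ldots,\xi_n>0\}\\
&\ge2^n\,\PP\{|\xi_1|\le1\}^n\,\PP\{\zeta>r\}\ge(4/3)^n\,\PP\{\zeta>r\}.
\end{align*}
This proves (III).

\subsection{Proof of Theorem \ref{th:chi}}

Suppose that (\ref{2D}) holds. By integration it holds in $L^2(E)$ too, so it suffices to treat $X$ in $E$. Take $\sigma=1$, and put $F(x)=\|\sum_{i\le n}x_ih_i\|^2$ on $\R^n$. This function is convex, and
$$F(x+y)+F(x-y)-2F(x)\le2D^2F(y)\le2D^2|y|^2.$$
So $F$ has a Lipschitz gradient, and for almost every $x$,
$$\operatorname{tr}\nabla^2F(x)=\E\ip{\nabla^2F(x)\xi}{\xi}\le2D^2\,\E F(\xi)\le2d.$$
Also $|\nabla F|^2\le4F$, because $\sqrt F$ is $1$-Lipschitz.

Let $\psi$ be smooth, convex and nondecreasing, with bounded derivatives of all positive orders. Let $P^d_t$ be the squared Bessel semigroup, with generator $2u\partial_u^2+d\,\partial_u$, and put $V(t,u)=P^d_{1-t}\psi(u)$. The identity $\partial_uP^d_t=P^{d+2}_t\partial_u$ shows that $V_u$ and $V_{uu}$ are bounded and nonnegative.

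Let $B$ be a standard Brownian motion in $\R^n$. It\^o's formula applies to $F(B_t)$, as one sees by mollifying $F$. The drift of $V(t,F(B_t))$ is
$$V_t+\tfrac12V_u\operatorname{tr}\nabla^2F+\tfrac12V_{uu}|\nabla F|^2\le V_t+d\,V_u+2F\,V_{uu}=0,$$
and its stochastic integral part is a square integrable martingale. Therefore $\E\psi(F(\xi))\le V(0,0)=\E\psi(\chi_d^2)$. Approximating $(\cdot-u)_+$ uniformly and letting $n\to\infty$, we get
\begin{equation}\label{icx}
\E(\|X\|^2-u)_+\le\int_u^\infty G(v)\,dv,\qquad u\in\R,
\end{equation}
where $G(v)=\PP\{\chi_d^2>v\}$.

Since $d\ge2$, the function $G$ is log-concave on $\R$. Thus $G(v)\le G(r^2)e^{-\lambda(v-r^2)}$ with $\lambda=-G'(r^2)/G(r^2)>0$. For $u=r^2-1/\lambda$, inequality (\ref{icx}) gives
$$\PP\{\|X\|>r\}\le\lambda\,\E(\|X\|^2-u)_+\le e\,G(r^2),$$
which is (\ref{chi}).

For the converse, let $\eta,\eta_i$ be as in Proposition \ref{prop}. We first note that (\ref{2D}) follows from
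\begin{equation}\label{gauss2D}
\E_\eta\|v+\eta w\|^2\le\|v\|^2+D^2\|w\|^2\qquad\text{for all }v,w\in E.
\end{equation}
Indeed, under (\ref{gauss2D}) the function $g(t)=\|v+tw\|^2-D^2t^2\|w\|^2$ satisfies $\E_\eta g(t+s\eta)\le g(t)$ for all $s$ and $t$. Its Gaussian mollifications have the same property, so their second derivatives are nonpositive. Hence $g$ is concave, and $g(1)+g(-1)\le2g(0)$ is (\ref{2D}).

If (\ref{2D}) fails, we can therefore find $v\ne0$, a unit vector $w$ and $D_1>D$ with $\E_\eta\|v+\eta w\|^2>\|v\|^2+D_1^2$. Define $T:\R\times\R^n\to L^2(E)$ by
$$T(x_0,x)=x_0\frac{v}{\|v\|}+\frac1{D_1}\sum_{i=1}^nx_i\eta_i\,w,$$
and let $X=T\xi$. Taking $x_0=\|v\|$ and $|x|=D_1$ shows that $\sigma>1=\|T(1,0)\|$. So in Lemma \ref{lem:sym} the block $\R^n$ has a positive radius, and
$$\PP\{\|X\|>\sigma r\}\ge c\,r^{n-3}e^{-r^2/2},\qquad r\ge1,$$
for some $c>0$. On the other hand, $\E\|X\|^2\le(1+\sqrt n/D_1)^2$, so $d<n-1$ if $n$ is large. Since $\PP\{\chi_d>r\}=O(r^{d-2}e^{-r^2/2})$, the ratio tends to infinity.

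\subsection{Proof of Theorem \ref{th:laplace}}\label{sec:laplace}

For $h\in H$, the Cameron--Martin formula and Jensen's inequality give
$$\log\E e^{f(X)}\ge\E f(X+h)-\tfrac12|h|_H^2\ge f(h)-\tfrac12|h|_H^2.$$
This is the lower bound. The upper bound rests on the following estimate, whose constants do not depend on $n$.

\begin{lemma}\label{lem:key}
Let $f:\R^n\to\R$ be smooth and convex, with bounded derivatives of all positive orders. Let $\omega\ge0$ be even and continuous, and suppose that $f(x+y)+f(x-y)-2f(x)\le\omega(y)$ for all $x,y$. Let $\mu$ be the probability measure with density proportional to $\exp\{f(x)-|x|^2/2\}$. Then
$$\int\ip{x-\nabla f(x)}{\nabla f(x)}\,\mu(dx)\le-13\log\E e^{-\omega(\xi)/5}.$$
\end{lemma}

\begin{proof}
Denote the left side by $N$. Let $(Y_t)$ be the stationary solution of
$$dY_t=-\big(Y_t-\nabla f(Y_t)\big)\,dt+\sqrt2\,dB_t,\qquad Y_0\sim\mu.$$
This diffusion is reversible. Its semigroup on $L^2(\mu)$ is $e^{-tL}$, with $L$ self-adjoint and nonnegative. Put
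$$Z=Y_{1/2}-Y_0,\qquad W=\nabla f(Y_{1/2})-\nabla f(Y_0),\qquad a=\frac{1}{1-e^{-1/2}}.$$
Note that $2a>5$ and $2a^2<13$.

\medskip
\emph{Step 1: a spectral inequality.} We show that
\begin{equation}\label{step1}
2N\le\E\big(a\ip WZ-\tfrac12|W|^2\big).
\end{equation}
By It\^o's formula, each coordinate function $x_i$ is in the domain of $L$, and $Lx_i=x_i-\partial_if$. Thus $\partial_if=(1-L)x_i$. Let $\nu$ be the sum of the spectral measures of $x_1,\ldots,x_n$ with respect to $L$. It is a finite measure on $[0,\infty)$ with a finite second moment. For $g_1,g_2\in L^2(\mu)$, reversibility gives
$$\E\big(g_1(Y_t)-g_1(Y_0)\big)\big(g_2(Y_t)-g_2(Y_0)\big)=2\ip{g_1}{(1-e^{-tL})g_2}_{L^2(\mu)}.$$
Consequently
\begin{align*}
N&=\int u(1-u)\,\nu(du),\\
\E\ip WZ&=2\int(1-u)(1-e^{-u/2})\,\nu(du),\\
\E|W|^2&=2\int(1-u)^2(1-e^{-u/2})\,\nu(du).
\end{align*}
Let $q(u)=u/(1-e^{-u/2})$, with $q(0)=2$. Then $q(1)=a$, and $q(u)-u/2=(u/2)\coth(u/4)$ is increasing. Hence $(1-u)(a-q(u))\ge(1-u)^2/2$ for $u\ge0$. Multiplying by $1-e^{-u/2}$, we get
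$$u(1-u)\le(1-e^{-u/2})\big(a(1-u)-\tfrac12(1-u)^2\big).$$
Integration against $\nu$ gives (\ref{step1}).

\medskip
\emph{Step 2: elimination of the gradient.} This step is a form of the usual co-coercivity inequality for smooth convex functions. Fix $x,x'\in\R^n$, and put $z=x'-x$ and $w=\nabla f(x')-\nabla f(x)$. Convexity and the hypothesis on $\omega$ give, for every $y$,
$$f(x')+\ip{\nabla f(x')}{y-z}\le f(x+y)\le f(x)+\ip{\nabla f(x)}{y}+\omega(y).$$
Add the same inequality with $x$ and $x'$ interchanged and $y$ replaced by $-y$. The result is $2\ip wy\le\ip wz+2\omega(y)$. In terms of $\omega^*(w)=\sup_y\{\ip wy-\omega(y)\}$, this says that $2\omega^*(w)\le\ip wz$. It follows that $a\ip wz-|w|^2/2\le Q(z)$, where
$$Q(z)=\sup_{v\in\R^n}\big\{2a\ip vz-2a\,\omega^*(v)-\tfrac12|v|^2\big\}.$$
So (\ref{step1}) gives $2N\le\E Q(Z)$. The function $Q$ is convex and nonnegative. Since $\omega^*(v)\ge\ip vy-\omega(y)$, it satisfies
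\begin{equation}\label{Q}
Q(z)\le2a^2|z-y|^2+2a\,\omega(y)\qquad\text{for all }y,z.
\end{equation}

\medskip
\emph{Step 3: time reversal.} Put $U=\int_0^{1/2}(Y_t-\nabla f(Y_t))\,dt$. Then $Z+U=\sqrt2\,B_{1/2}$ is a standard Gaussian vector. Reversing time on $[0,1/2]$ preserves the law of the path, fixes $U$, and changes the sign of $Z$. So $U-Z$ is standard Gaussian too, and hence so is $Z-U$. By convexity,
$$2N\le\E Q(Z)\le\tfrac12\E Q(Z+U)+\tfrac12\E Q(Z-U)=\E Q(\xi).$$

\medskip
\emph{Step 4: passage to small balls.} Let $\gamma$ be the law of $\xi$, and let $\pi$ be the probability measure proportional to $e^{-\omega/5}\gamma$. Talagrand's transport inequality \cite{Tal96} provides a coupling of $\xi$ with a vector $\xi'$ of law $\pi$ such that
$$\tfrac12\E|\xi-\xi'|^2\le\int\log\frac{d\pi}{d\gamma}\,d\pi=-\tfrac15\E\omega(\xi')-\log\E e^{-\omega(\xi)/5}.$$
Using (\ref{Q}) with $y=\xi'$, and $2a>5$, we conclude that
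$$N\le\tfrac12\E Q(\xi)\le2a^2\,\E\big(\tfrac12|\xi-\xi'|^2+\tfrac15\omega(\xi')\big)\le-13\log\E e^{-\omega(\xi)/5}.$$
\end{proof}

We now prove the upper bound in Theorem \ref{th:laplace}. First let $X=\xi$ in $\R^n$, with $f$ and $\omega$ as in Lemma \ref{lem:key}. Subtracting a constant, we may assume that $\sup_x\{f(x)-|x|^2/2\}=0$. For $0<s\le1$ put
$$f_s(x)=s^2f(x/s),\qquad\Lambda(s)=\log\E e^{f_s(\xi)}.$$
Then $f_s(x)\le|x|^2/2$, and the second differences of $f_s$ are bounded by $s^2\omega(y/s)$. Since $f$ is Lipschitz, $\Lambda(s)\to0$ as $s\to0$, and we may differentiate under the expectation. If $\mu_s$ is the measure associated with $f_s$ in Lemma \ref{lem:key}, then
$$s\Lambda'(s)=\int\big(2f_s(x)-\ip{x}{\nabla f_s(x)}\big)\,\mu_s(dx).$$
Write $g=\nabla f_s(x)$. Convexity gives $f_s(x)+\ip{g}{g-x}\le f_s(g)\le|g|^2/2$, that is,
$$2f_s(x)-\ip xg\le\ip{x-g}{g}.$$
Lemma \ref{lem:key} therefore yields
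$$s\Lambda'(s)\le-13\log\E\exp\{-s^2\omega(\xi/s)/5\}.$$
Dividing by $s$ and integrating over $(0,1]$ proves the upper bound in this case.

The smoothness assumption is removed by convolution with a smooth probability density of small compact support. This preserves convexity and the bound $\omega$, and it approximates a Lipschitz function uniformly.

Finally, let $X$, $f$ and $\omega$ be as in the theorem, and let $C_f$ be the Lipschitz constant of $f$. Then $\omega$ is even and continuous, and $0\le\omega(y)\le2C_f\|y\|$. The finite-dimensional result, applied to $x\mapsto f(\sum_{i\le n}x_ih_i)$, gives
$$\log\E e^{f(X^{[n]})}\le\sup_{h\in H}\Big\{f(h)-\frac{|h|_H^2}{2}\Big\}
+13\int_0^1\Big(-\log\E e^{-s^2\omega(X^{[n]}/s)/5}\Big)\frac{ds}{s}.$$
By Jensen's inequality, the expression in parentheses lies between $0$ and $C_f\,s\,\E\|X\|$. Let $n\to\infty$, using dominated convergence on the right and Fatou's lemma on the left. This completes the proof.

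\end{document}
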